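\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}

\title{Stable Optima in Unweighted Max-$k$-Cut Games ($k\ge3$) Are Guaranteed
up to Maximum Degree $3k-1$ but Not $3k+5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal coloring of an unweighted Max-$k$-Cut game need not be a strong
equilibrium, but can a planner always choose one that is? For every $k\ge3$,
we locate the maximum degree at which this becomes impossible, up to an
additive constant independent of $k$. Every graph of maximum degree at most
$3k-1$ has an optimal coloring that is a strong equilibrium, whereas some
connected graph of maximum degree at most $3k+5$ has none. For graphs whose
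optimal coloring is unique up to renaming colors, we find the threshold
exactly. The optimum is a strong equilibrium when the maximum degree is at
most $4k-2$. At maximum degree $4k-1$, it can be overturned by fifteen players
who all gain while social welfare strictly falls.
\end{abstract}

\noindent\textbf{Keywords:} Max-$k$-Cut games, Strong equilibria,
Equilibrium selection, Optimal colorings, Maximum degree

\section{Introduction}
\label{sec:intro}

When can a planner maximize social welfare and leave no group of players with
a reason to defect? Suppose that a regulator distributes $k$ channels among
radio stations so that as few neighboring pairs as possible share a channel.
No station will then switch on its own, but several stations may profit by
switching together. There may be many best assignments, and the regulator
needs only one that withstands such agreements. We show that a suitable
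assignment exists whenever each station has fewer than $3k$ neighbors, and
that this guarantee is lost for $k\ge3$ once $3k+5$ neighbors are allowed.

Throughout, $G=(V,E)$ is a finite simple unweighted graph with $n$ vertices,
neighborhoods $N(v)$, degrees $d(v)$, and maximum degree $\Delta(G)$. In the
\emph{Max-$k$-Cut game}, each vertex picks a color from $[k]=\{1,\dots,k\}$,
which produces a \emph{coloring} $\rho\colon V\to[k]$. A \emph{conflict} is an
edge whose ends have the same color. We write $f_v(\rho)$ for the number of
conflicts at $v$, $M(\rho)$ for the total number of conflicts, and $M_S(\rho)$
for the number with both ends in $S\subseteq V$. The utility of $v$ is
$d(v)-f_v(\rho)$, so social welfare equals $2(|E|-M(\rho))$. A coloring is
\emph{optimal} if it minimizes $M$. We call the optimal coloring \emph{unique}
if any two optimal colorings differ by a permutation of $[k]$.

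A \emph{strong deviation} from $\sigma$ is a pair $(S,\tau)$ such that $S$ is
the set of vertices on which $\tau$ differs from $\sigma$, $S$ is nonempty, and
$f_v(\tau)<f_v(\sigma)$ for all $v\in S$. A coloring without a strong deviation
is a \emph{strong equilibrium} \citep{aumann}. It is an \emph{$r$-strong
equilibrium} if it has no strong deviation with $|S|\le r$. A \emph{stable
optimum} is an optimal coloring that is a strong equilibrium.

\citet{gm09,gm10} proved that all optimal colorings are strong equilibria when
$k=2$, and that this fails on weighted graphs when $k\ge3$. On unweighted
graphs, optimal colorings resist coalitions of up to five players
\citep{carosi}, and in fact of up to seven \citep{garuglieri}.
\citet{carosi} showed that they resist all coalitions if $\Delta(G)\le2k-1$,
and conjectured that no degree condition is needed. \citet{gogoi} refuted the
conjecture for every $k\ge3$, using a graph of maximum degree at least
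$25(k-1)$. The coalition in that example moves from one optimal coloring to
another, and the paper closes by raising the following question.

\begin{question}[\citealp{gogoi}]
\label{q:select}
Does every unweighted Max-$k$-Cut game have a stable optimum?
\end{question}

Table~\ref{tab:known} sets the earlier results beside those proved here.

\begin{table}[htbp]
\centering
\caption{Stability of optimal colorings on unweighted graphs with $k\ge3$
colors. SE stands for strong equilibrium and $\Delta$ for the maximum degree.}
\label{tab:known}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Condition & Result & Reference\\
\midrule
none & Every optimum is a $7$-strong equilibrium & \citet{garuglieri}\\
none & An optimum can fail to be an SE & \citet{gogoi}\\
$\Delta\le2k-1$ & Every optimum is an SE & \citet{carosi}\\
\addlinespace
$\Delta\le3k-1$ & Some optimum is an SE & Theorem~\ref{thm:select}(a)\\
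$\Delta\le3k+5$ & All optima can fail to be SE & Theorem~\ref{thm:select}(b)\\
\addlinespace
$\Delta\le4k-2$ & A unique optimum is an SE & Theorem~\ref{thm:unique}(a)\\
$\Delta=4k-1$ & A unique optimum can fail to be an SE & Theorem~\ref{thm:unique}(b)\\
\bottomrule
\end{tabular}
\end{table}

Our main result strengthens Gogoi's theorem from one optimal coloring to all of
them, and does so at a maximum degree within five of the smallest possible.

\begin{theorem}
\label{thm:select}
Let $k\ge3$.
\begin{enumerate}
\item[(a)] Every graph with $\Delta(G)\le3k-1$ has a stable optimum. Moreover,
in such a graph every sequence of strong deviations that starts at an optimal
coloring visits only optimal colorings and has at most $n/3$ steps.
\item[(b)] There is a connected graph of maximum degree $\min\{3k+5,\,4k-1\}$
in which no optimal $k$-coloring is a strong equilibrium.
\end{enumerate}
\end{theorem}

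Thus Question~\ref{q:select} has a negative answer for each $k\ge3$, and the
least maximum degree of a counterexample lies between $3k$ and $3k+5$. Our
second result treats graphs in which the planner has no choice to make. Here
the threshold is exact.

\begin{theorem}
\label{thm:unique}
Let $k\ge3$.
\begin{enumerate}
\item[(a)] If $\Delta(G)\le4k-2$ and the optimal $k$-coloring of $G$ is unique,
then it is a strong equilibrium.
\item[(b)] There is a connected graph of maximum degree $4k-1$ whose optimal
$k$-coloring is unique and admits a strong deviation by fifteen players. This
deviation strictly lowers social welfare.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:unique}(a), when $k\ge7$ we cannot obtain
Theorem~\ref{thm:select}(b) by making one unstable coloring the only optimum.
The graph must have several optima, and each needs a deviation.
Section~\ref{sec:none} constructs such a graph, and Section~\ref{sec:unique}
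constructs the graph with a unique unstable optimum. Section~\ref{sec:below}
analyzes the conflicts inside a deviating coalition when degrees are small,
and completes the proofs of both theorems.

\section{A graph in which no optimal coloring is a strong equilibrium}
\label{sec:none}

Following \citet{gogoi}, we divide our graphs into a \emph{core}, which contains
the deviating players, and \emph{anchors}, whose colors are pinned down by
optimality. Gogoi's anchors form a complete multipartite graph, whose degree is
too large for our purposes. We first supply sparse anchors, and then build the
core, describe the deviation, and identify all optimal colorings.

\subsection{Anchors of small degree}

A \emph{core} is a graph $H$ together with nonnegative integers $a_v(c)$, for
$v\in V(H)$ and $c\in[k]$. The number $a_v(c)$ prescribes how many anchor
neighbors of color $c$ the vertex $v$ is to have. For a coloring $\rho$ of a
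core, we include the $a_v(\rho(v))$ anchor conflicts in $f_v(\rho)$, and put
\[
M^a(\rho):=M_{V(H)}(\rho)+\sum_{v\in V(H)}a_v(\rho(v)).
\]
The next lemma passes colors along rigid subgraphs of small degree, in the
spirit of the degree reductions of \citet{gjs}.

\begin{lemma}[Sparse anchors]
\label{lem:anchors}
Let $k\ge3$, and let $(H,a)$ be a core with $H$ connected and $a$ not
identically zero. Then $H$ is an induced subgraph of a connected graph $G$ for
which $A:=V(G)\setminus V(H)$ has a conflict-free coloring $\gamma$ with the
following properties.
\begin{enumerate}
\item[(i)] Each $v\in V(H)$ has exactly $a_v(c)$ neighbors in $\gamma^{-1}(c)$,
and each vertex of $A$ has degree at most $2k-1$ in $G$.
\item[(ii)] A coloring of $G$ is optimal if and only if, after a permutation of
the colors, it equals $\gamma$ on $A$ and minimizes $M^a$ on $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
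Let $\mu=\min M^a$. A \emph{strand} is a graph on $\{1,\dots,\ell\}$, with
$\ell\ge k$, in which $i$ and $j$ are adjacent when $0<|i-j|<k$. Define
$\gamma(i)\equiv i\pmod k$ on a strand. Any $k$ consecutive vertices form a
clique, so every conflict-free coloring of a strand equals $\pi\circ\gamma$ for
some permutation $\pi$ of $[k]$.

For each $v$ and $c$, join $v$ to $a_v(c)$ new vertices, called
\emph{terminals}, on which $\gamma=c$. Give each terminal two strands of its
own, called \emph{rows}, and take $\mu+1$ further strands, called
\emph{columns}. Add the following edges, where colors refer to $\gamma$.
\begin{itemize}
\item Join each terminal of color $c$ to one vertex of each color other than
$c$ in each of its two rows.
\item For every row, every column, and every ordered pair $(c,c')$ of distinct
colors, join a vertex of color $c$ in the row to a vertex of color $c'$ in the
column.
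\end{itemize}
For $\ell$ large enough, we can arrange that each strand vertex receives at most
one added edge. All vertices of $A$ then have degree at most $2(k-1)+1$. The
graph is connected, $\gamma$ is conflict-free, and (i) holds.

Combining $\gamma$ with a minimizer of $M^a$ gives $\mu$ conflicts. For (ii), it
therefore suffices to show that every coloring $\rho$ with $M(\rho)\le\mu$ has
this form up to a permutation. Say that a row \emph{owns} its internal edges
and its edges to its terminal, and that a column owns its internal edges and
its edges to the rows. No edge has two owners, so some column owns no conflict.
Permute the colors so that $\rho=\gamma$ on this column.

Consider a row that owns no conflict. It is colored by some $\pi\circ\gamma$,
and its edges to the chosen column give $\pi(c)\ne c'$ whenever $c'\ne c$.
Hence $\rho=\gamma$ on the row, and consequently also on its terminal. So if
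$\rho$ differs from $\gamma$ on $w$ terminals, the rows own at least $2w$
conflicts. The edges meeting $H$ carry at least $M^a(\rho|_H)-w$ conflicts.
Therefore
\[
\mu\ge M(\rho)\ge M^a(\rho|_H)+w\ge\mu+w .
\]
It follows that $w=0$, that $\rho|_H$ minimizes $M^a$, and that there is no
conflict inside $A$. In particular, $\rho=\gamma$ on every row. The edges
between a row and the columns now force $\rho=\gamma$ on every column.
\end{proof}

We call $G$ the \emph{completion} of the core. A core vertex $v$ has degree
$d_H(v)+\sum_c a_v(c)$ in $G$. A strong deviation in the core is also one in
$G$, with the anchors held at $\gamma$. To compare two colorings of a core, we
use a variant of the edge accounting in \citet{garuglieri} and
\citet[Lemma~7]{gogoi}.

\begin{lemma}[Recoloring identity]
\label{lem:move}
Let $\sigma$ and $\rho$ be colorings of a core, and let $U$ be the set on which
they differ. For $v\in U$, put
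\[
\delta(v):=a_v(\rho(v))
+\bigl|\{w\in N_H(v)\setminus U:\sigma(w)=\rho(v)\}\bigr|-f_v(\sigma).
\]
Then
\[
M^a(\rho)-M^a(\sigma)=M_U(\sigma)+M_U(\rho)+\sum_{v\in U}\delta(v).
\]
\end{lemma}

\begin{proof}
Only conflicts that meet $U$ can change. Their number is
$\sum_{v\in U}f_v(\sigma)-M_U(\sigma)$ under $\sigma$, and
$\sum_{v\in U}(\delta(v)+f_v(\sigma))+M_U(\rho)$ under $\rho$.
\end{proof}

\subsection{Construction of the graph $G_k$}

For the rest of this section, let $k\ge6$, $m:=k-5$, and $L:=15(3m+1)$. The
colors $1,\dots,5$ are \emph{low}, and the other $m$ colors are \emph{high}.
The core consists of a ring of triangles and a clique of order $3m+1$. In every
optimum, the clique will be spread over the high colors, so four of its
vertices will share a color. We design the core so that any such four vertices
can join the ring in a deviation.

\paragraph{The ring.}
For $s\in\mathbb Z_L$, let $T_s=\{v_{s,1},v_{s,2},v_{s,3}\}$ be disjoint
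triangles. The \emph{home color} of the vertices of $T_s$ is the low color
$\chi(s)\equiv s\pmod5$. The vertices $e:=v_{1,1}$ and $e':=v_{1,2}$ are
\emph{special}, and all other ring vertices are \emph{ordinary}. An ordinary
vertex $v_{s,j}$ \emph{aims at} $T_{s+j}$: it is joined to all three vertices of
that triangle, and its \emph{target color} is $\chi(s+j)$. Exactly two vertices
aim at each of $T_2$ and $T_3$, and exactly three aim at every other triangle.

\paragraph{The clique.}
Let $K=\{b_0,\dots,b_{3m}\}$ be a clique. Join $b_i$ to $e$, to $e'$, and to the
six vertices that aim at $T_{15i}$ or $T_{15i+5}$. These eight ring vertices are
the \emph{guards} of $b_i$. Thus $b_i$ has two guards of each home color
$1,2,3,4$. For each of the home colors $2,3,4$, one guard aims at $T_{15i}$ and
the other at $T_{15i+5}$. Every ordinary guard has target color $5$ and exactly
one neighbor in $K$.

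\paragraph{Anchors and degrees.}
The core has no other edges, and its anchor numbers are given in
Table~\ref{tab:Gk}. It is connected, and we let $G_k$ be its completion. The
table and Lemma~\ref{lem:anchors}(i) give $\Delta(G_k)=3k+5$.

\begin{table}[htbp]
\centering
\caption{Anchor numbers and degrees of the core vertices of $G_k$.}
\label{tab:Gk}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Vertex & $a_v(c)$ & Core degree & Degree in $G_k$\\
\midrule
ordinary & $0$ at home, $1$ at target, $3$ otherwise & $\le9$ & $\le3k+4$\\
$e,e'$ & $3$ for $c\in\{2,3,4,5\}$, $0$ otherwise & $3m+6$ & $3k+3$\\
$b_i$ & $2$ for $c\le4$, $4$ for $c=5$, $0$ for high $c$ & $3m+8$ & $3k+5$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A profitable deviation from every balanced coloring}

Call a coloring of the core \emph{balanced} if every ring vertex has its home
color, one high color appears four times on $K$, and every other high color
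appears three times on $K$. For every balanced coloring, $M^a$ takes the value
\[
\mu:=3L+6+3(m-1)=3L+3m+3 .
\]

\begin{lemma}
\label{lem:deviate}
Every balanced coloring admits a strong deviation.
\end{lemma}

\begin{proof}
Let $B$ be the set of four clique vertices that share a high color $h$. Each of
them has three conflicts, and each ring vertex has two. The coalition consists
of $B$ and the whole ring. Ordinary vertices take their target colors, $e$ and
$e'$ take color $h$, and the vertices of $B$ take the colors $1,2,3,4$ in any
order. We count the conflicts after this move.

An ordinary vertex $v_{s,j}$ now has color $\chi(s+j)$. The other vertices of
$T_s$ have different targets or have color $h$. The vertices of $T_{s+j}$ have
all left $\chi(s+j)$, and those aiming at $T_s$ have color $\chi(s)$. If
$v_{s,j}$ has a neighbor in $K$, then $v_{s,j}$ has color $5$, which does not
appear on $K$. So its only conflict is with an anchor.

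The vertices $e$ and $e'$ are the only core vertices of color $h$, and they have
no anchor neighbors of that color. Each has one conflict.

A vertex of $B$ shares its color with no other vertex of $K$, and its guards have
colors $5$ and $h$. It has two conflicts, both with anchors. Hence every member
of the coalition gains one unit.
\end{proof}

\subsection{A certificate for optimality}

We now show that the balanced colorings are the only minimizers of $M^a$. Fix a
coloring $\rho$ of the core, and let $U$ be the set of ring vertices that do not
have their home color. Define $\delta$ on $U$ by applying Lemma~\ref{lem:move} to
the ring alone, with its anchor numbers and with $\sigma$ the home coloring.

Suppose that an ordinary vertex $v\in U$ aims at $T_s$. If $v$ has its target
color, then $\delta(v)\ge1+|T_s\setminus U|-2$. Otherwise $\delta(v)\ge3-2$. In
both cases,
\begin{equation}
\label{eq:delta}
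\delta(v)\ge\min\{1,\;2-|U\cap T_s|\}.
\end{equation}
Put
\[
\kappa_s:=\binom{|U\cap T_s|}{2}
+\sum_{\substack{v\in U\\ v\text{ aims at }T_s}}\delta(v),
\qquad
\Phi:=\sum_{s\in\mathbb Z_L}\kappa_s .
\]
Since $3$ divides $L$, each index $s$ has a well-defined residue modulo $3$.

\begin{lemma}
\label{lem:ring}
Every $\kappa_s$ is nonnegative. If a vertex of $U$ aims at $T_s$, then either
$\kappa_{s'}\ge1$ for some $s'\equiv s\pmod3$, or $s\equiv1\pmod3$ and
$T_1\subseteq U$.
\end{lemma}

\begin{proof}
We apply \eqref{eq:delta} to the sum in $\kappa_s$. If $|U\cap T_s|\le1$, each
summand is at least $1$. If $|U\cap T_s|=2$, each summand is nonnegative, and so
$\kappa_s\ge1$. If $T_s\subseteq U$, the binomial coefficient is $3$ and each
summand is at least $-1$. In that case $\kappa_s\ge0$, and $\kappa_s\ge1$ for
$s\in\{2,3\}$, where there are at most two summands.

Consequently, if a vertex of $U$ aims at $T_s$ and $\kappa_s=0$, then
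$T_s\subseteq U$ and $s\notin\{2,3\}$. The ordinary vertex $v_{s,3}$ then belongs
to $U$ and aims at $T_{s+3}$, so the argument can be repeated. If
$\kappa_{s'}=0$ throughout the residue class of $s$, we conclude that all
triangles of this class lie in $U$ and that the class contains neither $2$ nor
$3$. It must be the class of $1$.
\end{proof}

\begin{lemma}
\label{lem:balanced}
We have $M^a(\rho)\ge\mu$, with equality only if $\rho$ is balanced.
\end{lemma}

\begin{proof}
Let $\varepsilon=|U\cap\{e,e'\}|$, and let $\eta\le\varepsilon$ be the number of
special vertices with a high color. Let $q$ be the number of vertices of $K$ with
a low color. Call a color $c\in\{1,2,3,4\}$ \emph{open} if some vertex of $K$ has
both of its guards of home color $c$ in $U$, and let $r$ be the number of open
colors. We count three disjoint groups of conflicts.

\medskip\noindent
\emph{Ring conflicts.}
This group contains the anchor conflicts of ring vertices, and the conflicts
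between ring vertices that are not both in $U$. By Lemma~\ref{lem:move}, its
size is $3L+\Phi+\sum_{v\in U\cap\{e,e'\}}\delta(v)$. A special vertex in $U$ has
$\delta\ge-2$ if its color is high, and $\delta\ge1$ if its color is low. The
size is therefore at least
\begin{equation}
\label{eq:g1}
3L+\Phi+\varepsilon-3\eta .
\end{equation}

\medskip\noindent
\emph{Conflicts of high color inside $K\cup\{e,e'\}$.}
This set is a clique, and $3m+1+\eta-q$ of its vertices have high colors. Every
integer $t\ge0$ satisfies $\binom t2\ge3t-6$ and $\binom t2\ge2t-3$. Summing
over the $m$ high colors shows that this group has size at least
\begin{equation}
\label{eq:g2}
\max\{3m+3+3(\eta-q),\;\;3m+2+2(\eta-q)\}.
\end{equation}

\medskip\noindent
\emph{Conflicts of low color that meet $K$.}
Let $q_c$ vertices of $K$ have the low color $c$. Each has at least two anchor
conflicts. If $c$ is not open, each has at least three conflicts with anchors or
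guards, and this includes the case $c=5$. If $c$ is open, the anchors and the
clique edges contribute $2q_c+\binom{q_c}{2}\ge3q_c-1$ conflicts. So this group
has size at least
\begin{equation}
\label{eq:g3}
\max\{3q-r,\;\;2q\}.
\end{equation}

\medskip
Adding \eqref{eq:g1} to the first entries of \eqref{eq:g2} and \eqref{eq:g3},
and then to their second entries, we obtain
\begin{align}
M^a(\rho)-\mu&\ge\Phi+\varepsilon-r, \label{eq:A}\\
M^a(\rho)-\mu&\ge\Phi+\varepsilon-\eta-1\ge\Phi-1. \label{eq:B}
\end{align}

Suppose that $U\ne\varnothing$. If one of the colors $2,3,4$ is open, then for
some $i$ the set $U$ contains vertices aiming at $T_{15i}$ and at $T_{15i+5}$.
These indices are $0$ and $2$ modulo $3$. Lemma~\ref{lem:ring} gives
$\Phi\ge2$, and \eqref{eq:B} gives $M^a(\rho)>\mu$.

If none of $2,3,4$ is open, then $r=1$ when $\varepsilon=2$, and $r=0$
otherwise. For $\varepsilon\ge1$ we have $\varepsilon-r=1$ and $\Phi\ge0$. For
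$\varepsilon=0$, the set $U$ contains an ordinary vertex but does not contain
$T_1$, so Lemma~\ref{lem:ring} gives $\Phi\ge1$. In both cases \eqref{eq:A}
gives $M^a(\rho)>\mu$.

Finally, suppose that $U=\varnothing$. Each vertex of $K$ with a low color then
has four conflicts with anchors or guards. Replacing \eqref{eq:g3} by $4q$
yields $M^a(\rho)-\mu\ge q$. Hence $M^a(\rho)=\mu$ requires $q=0$, and also
equality in $\binom t2\ge3t-6$ for every high color. Each high color is then
used three or four times on $K$. Since $|K|=3m+1$, the coloring is balanced.
\end{proof}

\begin{proposition}
\label{prop:Gk}
For $k\ge6$, the graph $G_k$ is connected, has maximum degree $3k+5$, and has no
stable optimum.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:anchors} and~\ref{lem:balanced}, every optimal coloring of
$G_k$ is, up to a permutation of the colors, a balanced coloring extended by
$\gamma$. Lemma~\ref{lem:deviate} provides a strong deviation from it.
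\end{proof}

\section{A unique optimal coloring that is not a strong equilibrium}
\label{sec:unique}

In this section $k\ge3$ is arbitrary. The index $t$ ranges over the colors
$1,2,3$, and expressions such as $t\pm1$ are read modulo $3$.

\subsection{Construction of the graph $F_k$}

\paragraph{The core.}
There are fifteen core vertices, arranged in the sets $Z_t=\{z_t^1,z_t^2\}$ and
$W_t=\{w_t^1,w_t^2,w_t^3\}$. Put $p(1)=1$, $p(2)=3$, and $p(3)=2$. For each $t$,
the core has the following edges:
\begin{enumerate}
\item all six edges between $Z_t$ and $W_t$;
\item $z_t^iw_{t-1}^i$ and $z_t^iw_{t-1}^3$, for $i=1,2$;
\item $w_{t-1}^iw_t^j$, whenever $j\ne p(i)$.
\end{enumerate}
The neighbors in $W_t$ of $w_{t-1}^1$, $w_{t-1}^2$, $w_{t-1}^3$ thus have upper
indices $\{2,3\}$, $\{1,2\}$, $\{1,3\}$, respectively.

\paragraph{Anchors and degrees.}
The anchor numbers are given in Table~\ref{tab:Fk}. The core is connected, and we
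let $F_k$ be its completion. Since $3k+2\le4k-1$, we have $\Delta(F_k)=4k-1$.

\begin{table}[htbp]
\centering
\caption{Anchor numbers and degrees of the core vertices of $F_k$.}
\label{tab:Fk}
\small
\begin{tabular}{@{}lcccccc@{}}
\toprule
Vertex & $a_v(t)$ & $a_v(t+1)$ & $a_v(t-1)$ & $a_v(c)$, $c\ge4$
& Core degree & Degree in $F_k$\\
\midrule
$z_t^1,z_t^2$ & 0 & 4 & 2 & 4 & 5 & $4k-1$\\
$w_t^1,w_t^2$ & 0 & 1 & 3 & 3 & 7 & $3k+2$\\
$w_t^3$ & 0 & 1 & 2 & 3 & 8 & $3k+2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A deviation that lowers social welfare}
\label{subsec:lower}

Let $\sigma$ give color $t$ to $Z_t\cup W_t$. Its conflicts are exactly the edges
of the first type. Each vertex of $Z_t$ has three of them, each vertex of $W_t$
has two, and $M^a(\sigma)=18$.

Let $\tau$ give color $t-1$ to $Z_t$ and color $t+1$ to $W_t$. The three types of
edges receive the color pairs $(t-1,t+1)$, $(t-1,t)$, and $(t,t+1)$, so only
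anchor conflicts remain. Each vertex of $Z_t$ has two, and each vertex of $W_t$
has one. All fifteen core vertices therefore gain, while the number of conflicts
rises to $M^a(\tau)=12+9=21$.

\subsection{A certificate for uniqueness}

Let $\rho$ be any coloring of the core, and define $U$ and $\delta$ from $\sigma$
and $\rho$ as in Lemma~\ref{lem:move}. That lemma gives
\begin{equation}
\label{eq:D}
M^a(\rho)-M^a(\sigma)=M_U(\rho)+D_1+D_2+D_3,
\end{equation}
where
\[
D_t:=|U\cap Z_t|\,|U\cap W_t|+\sum_{v\in U\cap(Z_t\cup W_{t-1})}\delta(v).
\]
Call $w_t^3$ \emph{exceptional} if $\rho(w_t^3)=t-1$ and its two neighbors in
$W_{t-1}$, namely $w_{t-1}^1$ and $w_{t-1}^3$, belong to $U$. An exceptional
vertex has $\delta=0$. By Table~\ref{tab:Fk}, a vertex of $U\cap W_t$ has
$\delta\ge1$ unless it is exceptional or has color $t+1$.

\begin{lemma}
\label{lem:layer}
We have $D_t\ge0$ for every $t$. Moreover, $D_t\ge1$ in each of the following
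cases:
\begin{enumerate}
\item[(i)] $U$ meets $Z_t\cup\{w_{t-1}^3\}$, and $w_{t-1}^3$ is not exceptional;
\item[(ii)] $w_{t-1}^1$ and $w_t^3$ belong to $U$, and $\rho(w_{t-1}^1)\ne t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=|U\cap Z_t|$, $y=|U\cap W_t|$, and $I=\{i:w_{t-1}^i\in U\}$. Let
$\alpha_i$ and $\beta_i$ be the numbers of neighbors of $w_{t-1}^i$ in
$U\cap Z_t$ and in $U\cap W_t$. Let $\xi_i$ be $1$ if $w_t^{p(i)}\in U$, and $0$
otherwise. Then
\[
\alpha_1,\alpha_2\in\{0,1\},\qquad \alpha_3=\alpha_1+\alpha_2=x,\qquad
\beta_i=y-\xi_i\le2,\qquad \beta_3=\xi_1+\xi_2 .
\]
A vertex of $U\cap Z_t$ with $j$ neighbors in $U\cap W_{t-1}$ has
$\delta=2+(2-j)-3=1-j$ if its color is $t-1$, and $\delta\ge1$ otherwise. Hence
\begin{equation}
\label{eq:Dg}
D_t\ge x(y+1)+\sum_{i\in I}g_i,
\qquad g_i:=\delta(w_{t-1}^i)-\alpha_i .
\end{equation}

For $i\in I\cap\{1,2\}$, we have $g_i=2-2\alpha_i-\beta_i$ if $w_{t-1}^i$ has
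color $t$, and $g_i\ge1-\alpha_i$ otherwise. Either way,
$g_i\ge-\alpha_i\beta_i$. This bound is nonpositive, so we may also include it
for an index $i\in\{1,2\}$ outside $I$. Apart from the possible term $g_3$, the
right side of \eqref{eq:Dg} is thus at least
\[
R:=x(y+1)-\alpha_1\beta_1-\alpha_2\beta_2
=\alpha_1(1+\xi_1)+\alpha_2(1+\xi_2)\ge x .
\]
There are four possibilities for $w_{t-1}^3$.
\begin{itemize}
\item It is not in $U$. Then $D_t\ge R\ge x$.
\item It is exceptional. Then $g_3=-x$, so $D_t\ge0$.
\item It has color $t$. Then $g_3=3-2x-\beta_3$. For $x=0,1,2$ we have $R=0$,
$R\ge\beta_3$, and $R=2+\beta_3$, respectively. In each case
$D_t\ge R+g_3\ge1$.
\item None of the above holds. Then $g_3\ge1-x$, so $D_t\ge1$.
\end{itemize}
This proves nonnegativity and (i). In case (ii), $\beta_1\ge1$ because $w_t^3$
is adjacent to $w_{t-1}^1$. Therefore $g_1\ge1-\alpha_1\ge1-\alpha_1\beta_1$,
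and each of the four estimates improves by one.
\end{proof}

\begin{proposition}
\label{prop:Fk}
For $k\ge3$, the optimal coloring of $F_k$ is unique, and is given by $\sigma$ on
the core and $\gamma$ on the anchors.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:anchors}, it suffices to show that $M^a(\rho)\le M^a(\sigma)$
forces $U=\varnothing$. Under this assumption, \eqref{eq:D} and
Lemma~\ref{lem:layer} give $M_U(\rho)=0$ and $D_1=D_2=D_3=0$.

Suppose that some $w_t^3$ is exceptional. Then $w_{t-1}^3\in U$, so $w_{t-1}^3$ is
exceptional by Lemma~\ref{lem:layer}(i). It follows that $w_t^3$ is exceptional
and $w_t^1\in U$ for every $t$. Now $w_{t-1}^1$ is adjacent to $w_{t-2}^3$, whose
color is $t-3\equiv t$. Since $M_U(\rho)=0$, we get $\rho(w_{t-1}^1)\ne t$. This
contradicts Lemma~\ref{lem:layer}(ii).

So no vertex is exceptional, and by Lemma~\ref{lem:layer}(i) the set $U$ consists
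of vertices $w_{t-1}^i$ with $i\in\{1,2\}$. Such a vertex has $\delta\ge0$, with
equality only if both of its neighbors in $W_t$ lie in $U$. Equality must hold,
because $D_t=0$. Each $w_{t-1}^1$ is adjacent to $w_t^3\notin U$, so $U$ contains
no vertex with upper index $1$. Each $w_{t-1}^2$ is adjacent to $w_t^1$, so $U$
contains none with upper index $2$ either.
\end{proof}

\section{Internal conflicts below the thresholds}
\label{sec:below}

Both coalitions above include players who start with three conflicts. We now
show that, when there are no such players, a deviation from an optimum preserves
welfare and reduces the number of monochromatic cycles. Choosing an optimal
partition by a secondary count of this kind is a familiar device in graph
decomposition; compare the refinement by \citet{bm} of the argument of
\citet{lovasz}.

\subsection{Selecting a stable optimum}

We use the deviation identity of \citet[Lemma~7]{gogoi}: if $\sigma$ and $\tau$
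agree outside $S$, then
\begin{equation}
\label{eq:identity}
M(\sigma)-M(\tau)
=\sum_{v\in S}\bigl(f_v(\sigma)-f_v(\tau)\bigr)-M_S(\sigma)+M_S(\tau).
\end{equation}
It holds because exactly $\sum_{v\in S}f_v(\rho)-M_S(\rho)$ conflicts of a
coloring $\rho$ meet $S$.

\begin{lemma}[Monochromatic cycles]
\label{lem:cycles}
Let $\sigma$ be an optimal coloring with $f_v(\sigma)\le2$ for every vertex $v$,
and let $(S,\tau)$ be a strong deviation from $\sigma$. Then $\tau$ is optimal
and has fewer monochromatic cycles than $\sigma$.
\end{lemma}

\begin{proof}
The hypothesis gives $M_S(\sigma)\le|S|$. Each member of $S$ gains at least one
unit, so \eqref{eq:identity} yields
\[
0\ge M(\sigma)-M(\tau)\ge|S|-M_S(\sigma)\ge0 .
\]
Hence $\tau$ is optimal and $M_S(\sigma)=|S|$. A nonempty graph with as many edges
as vertices contains a cycle, so $S$ contains a cycle that is monochromatic under
$\sigma$. Under $\tau$, each member of $S$ has at most one conflict. Every
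monochromatic cycle of $\tau$ therefore avoids $S$, and was already monochromatic
under $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
(a) In an optimal coloring, each vertex uses a color that is least frequent among
its neighbors, since otherwise recoloring it would lower $M$. Thus
$f_v\le\lfloor d(v)/k\rfloor\le2$ for every $v$. The monochromatic cycles are then
vertex-disjoint, so there are at most $n/3$ of them. By Lemma~\ref{lem:cycles},
each strong deviation leads to an optimal coloring with fewer such cycles. A
sequence of deviations from an optimum therefore has at most $n/3$ steps, and a
maximal sequence ends at a stable optimum.

(b) For $k\ge6$ we have $3k+5\le4k-1$, and Proposition~\ref{prop:Gk} applies. For
$3\le k\le5$ the minimum is $4k-1$, and $F_k$ has no stable optimum by
Proposition~\ref{prop:Fk} and Section~\ref{subsec:lower}.
\end{proof}

\subsection{Stability of a unique optimum}

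Uniqueness excludes vertices with three conflicts over a wider range of degrees.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
(a) Let $\sigma$ be the optimal coloring, and suppose that $f:=f_v(\sigma)\ge3$
for some $v$. If every other color appeared at least $f+1$ times on $N(v)$, we
would have $d(v)\ge f+(k-1)(f+1)\ge4k-1$. So $v$ can be recolored without
increasing $M$. The resulting optimal coloring separates $v$ from a neighbor that
shared its color, and hence is not a renaming of $\sigma$. This contradicts
uniqueness.

Every vertex thus has at most two conflicts. By Lemma~\ref{lem:cycles}, a strong
deviation would produce an optimal coloring with fewer monochromatic cycles than
$\sigma$, again contradicting uniqueness.

(b) The graph $F_k$ has the required properties, by Proposition~\ref{prop:Fk} and
Section~\ref{subsec:lower}.
\end{proof}

\section{Concluding remarks}

When the maximum degree is below $3k$, coalitional stability costs the planner
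nothing. An optimum with the fewest monochromatic cycles is stable, and players
who start at any other optimum reach a stable one through their own deviations.
For $k\ge3$, raising the degree bound to $3k+5$ admits graphs in which maximum
welfare and stability are incompatible. If the optimum is required to be unique,
the incompatibility first appears at maximum degree exactly $4k-1$.

We have not determined where in $\{3k,\dots,3k+5\}$ the threshold for a stable
optimum lies. For $k=3$, our bounds leave the values $9$, $10$, and $11$. Also, the
anchors of Lemma~\ref{lem:anchors} are held in place by optimality, so our
constructions do not exclude strong equilibria of lower welfare. It would be
interesting to know whether, for some $c>3$, such equilibria exist for all
large $k$ on every graph of maximum degree at most $ck$.

\begin{thebibliography}{99}

\bibitem[Aumann(1959)]{aumann}
Aumann, R.\,J. (1959). Acceptable points in general cooperative $n$-person games.
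In \emph{Contributions to the Theory of Games IV}, pp.~287--324. Princeton
University Press.

\bibitem[Bollob\'as and Manvel(1979)]{bm}
Bollob\'as, B., and Manvel, B. (1979). Optimal vertex partitions.
\emph{Bulletin of the London Mathematical Society}, 11, 113--116.

\bibitem[Carosi et~al.(2019)]{carosi}
Carosi, R., Fioravanti, S., Gual\`a, L., and Monaco, G. (2019). Coalition
resilient outcomes in Max $k$-Cut games. In \emph{SOFSEM 2019}, pp.~94--107.
Springer. arXiv:1810.09278.

\bibitem[Garey et~al.(1976)]{gjs}
Garey, M.\,R., Johnson, D.\,S., and Stockmeyer, L. (1976). Some simplified
NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 237--267.

\bibitem[Garuglieri et~al.(2024)]{garuglieri}
Garuglieri, A., Madeo, D., Mocenni, C., Palma, G., and Rinaldi, S. (2024).
Optimal coloring strategies for the Max $k$-Cut game. \emph{Mathematics},
12(4), 604.

\bibitem[Gogoi(2026)]{gogoi}
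Gogoi, H. (2026). Social optimality does not imply coalitional stability in
unweighted Max-$k$-Cut games. arXiv:2610.04948.

\bibitem[Gourv\`es and Monnot(2009)]{gm09}
Gourv\`es, L., and Monnot, J. (2009). On strong equilibria in the Max Cut game.
In \emph{WINE 2009}, pp.~608--615. Springer.

\bibitem[Gourv\`es and Monnot(2010)]{gm10}
Gourv\`es, L., and Monnot, J. (2010). The Max $k$-Cut game and its strong
equilibria. In \emph{TAMC 2010}, pp.~234--246. Springer.

\bibitem[Lov\'asz(1966)]{lovasz}
Lov\'asz, L. (1966). On decomposition of graphs. \emph{Studia Scientiarum
Mathematicarum Hungarica}, 1, 237--238.

\end{thebibliography}

\end{document}
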